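# A Resolution Limit for High-Dimensional Residual Randomization with Clustered Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the Lasso-based residual randomization procedure of Wang, Lee, Toulis and Kolar (2021) can be improved by choosing its permutations, when the errors are exchangeable within clusters of fixed size $J$. We keep the number $B$ of permutations fixed and assume independent covariates, consistent debiasing weights, and a Lasso penalty above the noise level.

With i.i.d. Gaussian errors, the $p$-value can be asymptotically valid at all levels, uniformly over one-sparse parameters, if and only if $B\le J-1$. The permutations may be random and may be selected from the covariates. At a single small level $\alpha$, the best achievable worst-case size is $\alpha^{1-2/J+o(1)}$. If the variances may differ between clusters, the smallest worst-case size of a nontrivial test with non-randomized permutations is exactly $1/J$. Uniform sampling from the originally proposed permutations gives nominal 95% intervals with limiting coverage near 83.4% when $J=4$ and $B$ is large. These limits belong to the procedure: centering its weights within clusters removes them.

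## 1. Introduction

The debiased Lasso gives confidence intervals for single coefficients of a sparse linear model (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Wang et al. (2021) calibrate it by transforming the Lasso residuals, following Freedman and Lane (1983) and Toulis (2019). One of their two main applications is to clustered errors. There they prove that the computed randomization distribution is close in Wasserstein distance to an oracle distribution built from the true errors.

Their proof needs $X^\top GX/n$ to be small for each transformation $G$, so they use only certain permutations without fixed points. These do not form a group, and the oracle test need not be exact. They also suggest, as future work, selecting the transformations from the observed covariates.

Tests based on a subset of a group are known to be inexact in finite samples (Southworth et al., 2009; Hemerik and Goeman, 2018; Ramdas et al., 2023). Resampling within small strata is also known to understate variance (Rao and Wu, 1988). These results leave open whether some other set of permutations would work asymptotically.

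The closest positive results are as follows. In low dimensions, Toulis (2019) justifies within-cluster residual permutation when the clusters are centered, or when they are homogeneous and grow. Lei and Bickel (2021), Wen et al. (2025) and Li et al. (2026) obtain finite-sample guarantees from permutation groups when $p<n$. Koning and Hemerik (2024) study the *leak* $x^\top Gx$ of a transformation. They show that a leak-free subgroup of the orthogonal group has at most $n$ elements.

We prove lower bounds that assume neither group structure nor a small leak. A transformation with small leak must compensate for the cluster means, which it cannot move, and this biases the oracle test. A transformation with large leak passes the shrinkage of the Lasso into the randomization distribution. We show that no mixture of the two avoids both effects.

### 1.1 Contributions

Under the conditions of Section 3, we show that with i.i.d. Gaussian errors an asymptotically valid $p$-value can use at most $J-1$ permutations. It therefore never falls below $1/J$, although $(J!)^{n/J}$ permutations are available. Cyclic shifts attain this limit. The lower bound extends to unequal clusters and to any orthogonal transformations that fix a subspace of dimension proportional to $n$.

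We also bound the size at each single attainable level $\alpha\le1/2$. As $\alpha\to0$, this bound is within a constant factor of the size obtained by sampling the permutations of Wang et al. (2021). Their choice is thus invalid for bounded clusters, yet nearly the best possible for their procedure.

Finally, with cluster-specific variances and non-randomized permutations, a nontrivial one-sided test of asymptotic level $\alpha$ exists if and only if $J\ge1/\alpha$.

## 2. Methodology

### 2.1 Setup

We write $|\cdot|_q$ for the vector $q$-norm, applied entrywise to matrices, and $X_{:,v}$ for the $v$th column of $X$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\bar\Phi=1-\Phi$ and $z_\alpha=\bar\Phi^{-1}(\alpha)$.

We observe
$$Y=X\beta+\varepsilon,\qquad X\in\mathbb R^{n\times p},\qquad |\beta|_0\le s,$$
and test $H_0:\beta_1=a_0$. Put $S=X^\top X/n$. The observations fall into $n/J$ clusters of size $J\ge2$. Limits are taken as $n\to\infty$ with $J$ and $B$ fixed.

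### 2.2 Residual Randomization with Selected Invariances

Let $U$ be a random seed independent of $(X,\varepsilon)$. A *list* is a sequence $G_1,\dots,G_B$ of orthogonal matrices computed from $(X,U)$. Repetitions and the identity are allowed.

Let $V\subset\mathbb R^n$ be a deterministic subspace with $\dim V/n\to f\in(0,1)$. A list *fixes* $V$ if $G_bv=v$ for all $b$ and all $v\in V$. Within-cluster permutations fix the vectors that are constant on clusters, so that $f=1/J$. For unequal clusters, $1/f$ is the limiting mean cluster size.

Given a pilot estimate $\hat\beta$ and weights $w\in\mathbb R^n$, set $\hat\varepsilon=Y-X\hat\beta$ and
$$T=\sqrt n(\hat\beta_1-a_0)+\frac{w^\top\hat\varepsilon}{\sqrt n},\qquad \hat t_b=\frac{w^\top G_b\hat\varepsilon}{\sqrt n}.$$

Wang et al. (2021) take $w=Xm_\lambda$, where $m_\lambda$ minimizes $|m|_1$ subject to $|e_1-Sm|_\infty\le\lambda$. For a tuning constant $\delta$, they choose $\lambda\in[0,1)$ to minimize
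$$\delta\,|e_1-Sm_\lambda|_\infty+\gamma\,|m_\lambda|_1,\qquad \gamma=\frac1B\sum_b|X^\top G_bX/n|_\infty. \tag{1}$$

We use the $p$-value
$$\hat\pi=\frac{1+N}{B+1},\qquad N=\#\{b:\hat t_b\ge T\}.$$
Their Algorithm 1 returns $\#\{b:\hat t_b>T\}/B\le\hat\pi$, so our lower bounds on size apply to it too. The *attainable levels* are $k/(B+1)$ for $1\le k\le B$.

### 2.3 Confidence Intervals

Inverting the test gives a lower confidence bound. Its non-coverage probability is the probability that $\hat\pi\le\alpha$ when $a_0=\beta_1$.

Let $P_c$ denote the law with $\beta=ce_1/\sqrt n$ and $a_0=\beta_1$. We call $\hat\pi$ *locally valid* if
$$\limsup_n P_c(\hat\pi\le\alpha)\le\alpha\quad\text{for all }c\in\mathbb R\text{ and }\alpha\in(0,1).$$
This is necessary for coverage at all levels, uniformly over one-sparse $\beta$. The use of such parameters against sparse estimators is familiar from Leeb and Pötscher (2008).

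## 3. Main Results

We first state our conditions and reduce the procedure to a Gaussian problem. The supplement contains the proofs.

**Condition 1 (Covariates and errors).** The entries of $X$ are i.i.d. from a fixed sub-Gaussian law with mean 0 and variance 1. Moreover, $p\ge2n$ and $\log p=o(\sqrt n)$. Given $X$, the errors are independent $N(0,\sigma_i^2)$. The $\sigma_i$ may depend on $X$, are constant within clusters, and lie in $[\tau,1]$ for a fixed $\tau>0$. The model is *homoskedastic* if all $\sigma_i=1$.

**Condition 2 (Consistent weights).** The vector $w$ is a function of $(X,U)$, and $|w-X_{:,1}|_2/\sqrt n\to0$ in probability.

**Condition 3 (Sparse pilot).** For each fixed $c$, $P_c(\hat\beta=0)\to1$.

The last two conditions hold for the procedure as it was proposed.

**Lemma 1.** *Assume Condition 1.*

*(a) For every list and every fixed $\delta>1$, the weights selected by (1) satisfy Condition 2.*

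*(b) Let $\bar\sigma^2=\max_v n^{-1}\sum_iX_{iv}^2\sigma_i^2$ and fix $A_0>\sqrt2$. The minimizer of $|Y-X\beta'|_2^2/(2n)+\lambda_1|\beta'|_1$ satisfies Condition 3 if $\lambda_1\ge A_0\bar\sigma\sqrt{\log p/n}$. In the homoskedastic model, so does the Cluster-Lasso of Belloni et al. (2016).*

Write $x=X_{:,1}/|X_{:,1}|_2$, and let $\ell_b=x^\top G_bx$ be the leak of $G_b$.

**Lemma 2.** *Assume Conditions 1–3. Under $P_c$,*
$$T=x^\top\varepsilon+o_P(1),\qquad \hat t_b=x^\top G_b\varepsilon+c\,\ell_b+o_P(1). \tag{2}$$

*Suppose also that the model is homoskedastic and the list fixes $V$. Put*
$$u_*^2=\frac1{2(1-f)},\qquad \kappa=-c\sqrt{1-f}.$$
*Every subsequence has a further subsequence along which, for all $c$ and $k$,*
$$\liminf P_c(N<k)\ge P(N_\kappa<k), \tag{3}$$
*where*
$$N_\kappa=\#\{b:u_bZ_b\ge\kappa(u_*^2-u_b^2)\},\qquad Z_b=\sqrt{1-u_b^2}\,\xi_b-u_bW.$$
*Here $u\in[0,1]^B$ and a correlation matrix $R$ are random, with a joint law that does not depend on $c$. Given $(u,R)$, the variables $W\sim N(0,1)$ and $\xi\sim N(0,R)$ are independent.*

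Our first theorem bounds the number of transformations that a valid $p$-value can use.

**Theorem 1 (Resolution limit).** *Assume Conditions 1–3 in the homoskedastic model.*

*(a) If the list fixes $V$ and $\hat\pi$ is locally valid, then $B+1\le1/f$. For within-cluster permutations, this means $B\le J-1$.*

*(b) Suppose that the list consists of $B\ge J$ within-cluster permutations without fixed points, chosen independently of $X$. Then validity fails at the smallest level, even when $\beta=0$:*
$$\liminf_nP_0\Big(\hat\pi\le\frac1{B+1}\Big)>\frac1{B+1}.$$

Part (b) covers every set of at least $J$ permutations that is fixed in advance and satisfies Condition 5 of Wang et al. (2021). Their Wasserstein bound is not contradicted. At $\beta=0$, the computed and oracle distributions coincide with probability tending to one, and it is the oracle test that fails.

We next bound the size at a given level. Define
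$$\bar z_\alpha=\{1+z_\alpha\phi(z_\alpha)/\alpha\}^{1/2}.$$
For $\alpha\le1/2$, the Mills ratio bound $\bar\Phi(z)\ge z\phi(z)/(1+z^2)$ gives $\bar z_\alpha^2\le z_\alpha^2+2$.

**Theorem 2 (Size at one level).** *Assume Conditions 1–3 in the homoskedastic model, with $f<1/2$. Let $\alpha\le1/2$ be attainable and put $c=-\bar z_\alpha\sqrt{(1-f)/(1-2f)}$. Every list that fixes $V$ satisfies*
$$\liminf_nP_c(\hat\pi\le\alpha)\ge\bar\Phi\big(\sqrt{1-2f}\;\bar z_\alpha\big).$$

The parameter $c$ is the same for all lists. Cluster exchangeability also allows the variance to change between clusters, and this gives a stronger bound.

**Theorem 3 (Heterogeneous clusters).** *Consider any list of within-cluster permutations that is a function of $X$ alone. For every attainable $\alpha$ and every $\eta>0$, there are a model satisfying Condition 1 and a constant $c$ such that, under Conditions 2 and 3,*
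$$\liminf_nP_c(\hat\pi\le\alpha)\ge\frac1J-\eta.$$

The final theorem gives the corresponding upper bounds. Let $Q$ shift every cluster cyclically by one position.

**Theorem 4 (Attainment).** *Assume Condition 1, and let $\beta$ be any sequence with $s\log p=o(\sqrt n)$. Take $a_0=\beta_1$ and use the Lasso with $\lambda_1=4\sqrt{\log p/n}$.*

*(a) Let $w=X_{:,1}$ and $G_b=Q^b$. If $B=J-1$, then $N$ is asymptotically uniform on $\{0,\dots,B\}$. In the homoskedastic model, this holds for every $B\le J-1$.*

*(b) Let the model be homoskedastic, with $J\ge3$ and $w=X_{:,1}$. Draw all blocks of all $G_b$ independently and uniformly from a conjugation-invariant set of permutations without fixed points. Then*
$$N\Rightarrow\mathrm{Bin}\Big(B,\ \bar\Phi\big(W/\sqrt{1-2/J}\big)\Big),\qquad W\sim N(0,1).$$
*Consequently,*
$$\lim_{B\to\infty}\lim_{n\to\infty}P(\hat\pi\le\alpha)=\bar\Phi\big(\sqrt{1-2/J}\;z_\alpha\big). \tag{4}$$
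*Under $P_c$, the same limits hold for all weights and pilots satisfying Conditions 2 and 3.*

*(c) Let $w$ be $J/(J-1)$ times the cluster-centered version of $X_{:,1}$. Draw the $G_b$ independently and uniformly from all within-cluster permutations. Then $N$ is asymptotically uniform for every $B$.*

Part (a) shows that Theorems 1(a) and 3 are sharp for equal clusters. For even $J\ge4$, part (b) includes uniform sampling from the set $\mathcal G_c$ of Wang et al. (2021), whose blocks exchange some half of a cluster with its complement.

As $\alpha\to0$, the ratio of (4) to the bound in Theorem 2 is at most $e^{1-2/J}+o(1)$. Both quantities equal $\alpha^{1-2/J+o(1)}$.

**Remark 1.** For lists of permutations, Lemma 2 also holds when the errors are independent of $X$ and i.i.d. from any fixed law with mean 0 and variance 1. This follows from Lindeberg's theorem, because $|x|_\infty\to0$ in probability. Theorems 1 and 2 therefore hold for every such law under which Condition 3 holds.

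## 4. Numerical Illustration

Table 1 evaluates the formulas above; no simulation is involved.

**Table 1.** Limiting one-sided size in percent. Each cell gives the lower bound of Theorem 2, followed by the size (4).

| Nominal level | $J=4$ | $J=6$ | $J=10$ |
|---|---|---|---|
| 2.5 | 4.74, 8.29 | 2.69, 5.48 | 1.73, 3.98 |
| 0.5 | 1.99, 3.43 | 0.88, 1.77 | 0.47, 1.06 |
| 0.1 | 0.85, 1.44 | 0.29, 0.58 | 0.13, 0.29 |

The limit in Theorem 4(b) is symmetric. With many draws, nominal 95% intervals therefore have limiting coverage 83.4%, 89.0% and 92.0% for these three cluster sizes. The experiments of Wang et al. (2021) do not use clustered errors, so they would not reveal this effect.

## 5. Discussion

Selecting permutations from the covariates does not make this procedure valid at fine resolution when the clusters are bounded. With heterogeneous clusters and a non-randomized list, a guarantee of 2.5% in a tail requires clusters of at least 40 observations.

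Theorem 4(c) gives a remedy, which is to center the weights and sample from the whole group. This is the high-dimensional counterpart of the centering condition of Toulis (2019). The centered weights violate Condition 2, so by Lemma 1 the criterion (1) does not find them asymptotically.

Our bounds have some limitations. For lists with non-vanishing leak they use nonzero null values, so they concern confidence intervals rather than the single hypothesis $\beta_1=0$. In Theorem 3, the variances are chosen with knowledge of the list, and their ratio can be large. Theorem 1(a) does not identify the level that fails, while the bound of Theorem 2 exceeds $\alpha$ only when $\alpha$ is small enough in terms of $J$. The exact minimax size at a single level in the homoskedastic model remains open.

# Supplement: Proofs

Put $r_n=\sqrt{\log p/n}$. Bernstein's inequality and a union bound give $|S-I|_\infty=O_P(r_n)$.

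If $A$ is independent of $X$ and has operator norm at most 1, then $X_{:,1}^\top AX_{:,1}$ has conditional mean $\operatorname{tr}A$ and conditional variance $O(n)$. Hence
$$x^\top Ax=\operatorname{tr}(A)/n+o_P(1). \tag{5}$$

For permutation matrices we write $(G_b\varepsilon)_i=\varepsilon_{g_b(i)}$. We also set $G_0=I$.

### Lemma 1

*Proof of (a).* Let $m$ be the selected vector, and put
$$\lambda'=|e_1-Sm|_\infty,\qquad b_n=|e_1-Se_1|_\infty,\qquad d_n=\max_vS_{vv}.$$
By Cauchy–Schwarz, $\gamma\le d_n$ and $|S|_\infty\le d_n$.

Let $X_0$ consist of the first $2n$ columns of $X$. The smallest eigenvalue of $X_0X_0^\top/n$ converges to $(\sqrt2-1)^2$ (Bai and Yin, 1993). Thus, with probability tending to one, every orthogonal $G$ satisfies
$$\|X_0^\top GX_0\|_F\ge (n/6)\|G\|_F=n^{3/2}/6.$$
This matrix has $4n^2$ entries, so $\gamma\ge1/(12\sqrt n)$.

With probability tending to one, $b_n<1$. The vector $e_1$ is feasible at $\lambda=b_n$, so optimality gives
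$$\delta\lambda'+\gamma|m|_1\le\delta b_n+\gamma.$$
In particular, $|m|_1\le1+\delta b_n/\gamma=O_P(\sqrt{\log p})$.

Also, $1-\lambda'\le(Sm)_1\le d_n|m|_1$, which implies $\gamma|m|_1\ge\gamma/d_n-\lambda'$. Hence
$$(\delta-1)\lambda'\le\delta b_n+|d_n-1|=O_P(r_n).$$
Combining these bounds,
$$\frac{|X(m-e_1)|_2^2}{n}\le(|m|_1+1)(\lambda'+b_n)=O_P\Big(\frac{\log p}{\sqrt n}\Big)=o_P(1).$$

*Proof of (b).* A conditional Gaussian union bound gives
$$|X^\top Y|_\infty/\sqrt n\le\bar\sigma\sqrt{2\log p}+|c|d_n$$
with probability tending to one. Since $\bar\sigma^2\ge\tau^2d_n$, we have $|X^\top Y/n|_\infty<\lambda_1$ with probability tending to one. Zero is then the unique Lasso solution.

Write $\ddot X$ for the cluster-centered design. The Cluster-Lasso is zero if
$$|\ddot X_{:,v}^\top Y|/\sqrt n<c_1\hat\phi_v\,\Phi^{-1}\big(1-\gamma_n/(2p)\big)\quad\text{for all }v,$$
where $c_1>1$ and $\gamma_n\to0$ are its tuning parameters. Its loadings are required to satisfy $\hat\phi_v\ge(1-o_P(1))\phi_v$ uniformly in $v$, where
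$$\phi_v^2=\frac1n\sum_{\text{clusters }L}\Big(\sum_{i\in L}\ddot X_{iv}\varepsilon_i\Big)^2.$$

In the homoskedastic model, $\phi_v^2$ is an average of i.i.d. nonnegative variables with mean $1-1/J$ and finite variance. Its lower tail is exponentially small in $n$, so $\min_v\phi_v^2\ge1-1/J-o_P(1)$. The left side above is at most $(1+o_P(1))\sqrt{2(1-1/J)\log p}$, uniformly in $v$. Since $c_1>1$, the claim follows. ∎

### Lemma 2

*Proof.* On $\{\hat\beta=0\}$ we have $\hat\varepsilon=\varepsilon+cX_{:,1}/\sqrt n$. Both $w/\sqrt n$ and $X_{:,1}/\sqrt n$ are within $o_P(1)$ of $x$ in Euclidean norm. Given $(X,U)$, the errors are centered with covariance at most $I$. Substitution gives (2).

Let $\Pi$ be the orthogonal projection onto $V$. By (5), $f_n=|\Pi x|_2^2\to f$ in probability. Define
$$y=\frac{(I-\Pi)x}{\sqrt{1-f_n}},\qquad u_b=\tfrac12|G_b^\top y-y|_2.$$
There are unit vectors $y_b\perp y$ such that
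$$G_b^\top y=(1-2u_b^2)y+2u_b\sqrt{1-u_b^2}\,y_b.$$
Since $G_b^\top\Pi x=\Pi x$,
$$G_b^\top x-x=2\sqrt{1-f_n}\,u_b\Big(\sqrt{1-u_b^2}\,y_b-u_by\Big),\qquad \ell_b=1-2(1-f_n)u_b^2.$$

Set $W=y^\top\varepsilon$, $\xi_b=y_b^\top\varepsilon$ and $R_{bb'}=y_b^\top y_{b'}$. The pair $(u,R)$ lies in a compact set and does not depend on $c$. Pass to a subsequence on which it converges in law. Then, jointly in $b$,
$$\hat t_b-T\Rightarrow2\sqrt{1-f}\,\{u_bZ_b-\kappa(u_*^2-u_b^2)\}.$$
The set of vectors with fewer than $k$ nonnegative coordinates is open. The portmanteau theorem gives (3). ∎

### Theorem 1

*Proof of (a).* Work with a limit from Lemma 2. By local validity and (3), each $N_\kappa$ is stochastically at least as large as the uniform law on $\{0,\dots,B\}$. Thus $\mathbb EN_\kappa\ge B/2$, with equality only if $N_\kappa$ is uniform.

**Step 1: positive and negative leaks must balance.** Define
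$$\theta(u)=u_*^2/u-u,\qquad\theta(0)=\infty.$$
Let $\tilde u=u_b$ for an independent uniform index $b$, and let $\Theta=\theta(\tilde u)$. For $\kappa\ne0$,
$$\mathbb EN_\kappa=B\,\mathbb E\bar\Phi(\kappa\Theta).$$
It follows that $\mathbb EN_\kappa+\mathbb EN_{-\kappa}=B$. Therefore, for every $\kappa\neq0$, $N_\kappa$ is uniform and $\mathbb E\bar\Phi(\kappa\Theta)=1/2$.

Letting $\kappa\downarrow0$ shows that $\Theta<\infty$ almost surely. Differentiating at $\kappa>0$ gives
$$\mathbb E\big[\Theta e^{-\kappa^2\Theta^2/2}\big]=0.$$
So the two measures $D\mapsto\mathbb E[|\Theta|;\ \pm\Theta>0,\ \Theta^2/2\in D]$ have the same finite Laplace transform on $(0,\infty)$. They are equal, and hence $\Theta$ is symmetric.

**Step 2: consequences for $u$.** The function $\theta$ is decreasing, so $\Theta\ge\theta(1)=u_*^2-1$. Symmetry gives $\Theta\le1-u_*^2=\theta(u_*^2)$. Hence, almost surely,
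$$u_b\ge u_*^2>1/2\quad\text{for every }b.$$
Moreover, $\Theta$ is bounded and has mean zero. By Jensen's inequality,
$$\mathbb E\tilde u=u_*^2\,\mathbb E(1/\tilde u)\ge u_*^2/\mathbb E\tilde u,$$
so $\mathbb E\tilde u\ge u_*$.

Given $(u,R)$, the correlation of $Z_b$ and $Z_{b'}$ is
$$C_{bb'}=u_bu_{b'}+\sqrt{(1-u_b^2)(1-u_{b'}^2)}\,R_{bb'}\ge\tfrac14-\tfrac34=-\tfrac12.$$
Because $R$ is positive semidefinite,
$$\mathbb E\sum_{b,b'}C_{bb'}\ge\mathbb E\Big(\sum_bu_b\Big)^2\ge B^2u_*^2. \tag{6}$$

**Step 3: the second moment of the rank.** As $\kappa\to0$, $N_\kappa$ converges almost surely to $N_0=\#\{b:Z_b\ge0\}$. Thus $N_0$ is uniform, and $\mathbb EN_0(N_0-1)=B(B-1)/3$.

Two standard normal variables with correlation $t$ are both positive with probability $1/4+\arcsin(t)/(2\pi)$. Therefore
$$\mathbb E\sum_{b\ne b'}\Big(\arcsin C_{bb'}-\frac\pi6\Big)=0.$$
On $[-1/2,1]$ we have
$$\arcsin t-\frac\pi6\ge\frac2{\sqrt3}\Big(t-\frac12\Big).$$
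Indeed, the difference decreases on $[-1/2,1/2]$, increases on $[1/2,1]$, and vanishes at $1/2$.

It follows that $\mathbb E\sum_{b\ne b'}C_{bb'}\le B(B-1)/2$. Adding the diagonal and using (6),
$$\frac{B^2}{2(1-f)}\le\frac{B(B+1)}2.$$
This is equivalent to $B+1\le1/f$.

*Proof of (b).* By (2) and (5), every subsequential limit of $(T,\hat t_1,\dots,\hat t_B)$ is a mixture of centered Gaussian laws with unit variances. In each component, $T$ is independent of the other coordinates, because $\operatorname{tr}G_b=0$. The remaining covariances are limits of
$$\operatorname{tr}(G_bG_{b'}^\top)/n=\#\{i:g_b(i)=g_{b'}(i)\}/n\ge0.$$

For each $i$, the $B\ge J$ values $g_b(i)$ lie in a set of size $J-1$, so two of them coincide. Hence some covariance is at least $\rho_0=1/\binom B2$.

Slepian's (1962) inequality states that, for centered Gaussian vectors with unit variances, the probability that all coordinates are at most $z$ is nondecreasing in each correlation. In each component of the limit, therefore,
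$$P\big(\max_b\hat t_b\le z\big)\ge\Phi_2(z,z;\rho_0)\,\Phi(z)^{B-2}>\Phi(z)^B,$$
where $\Phi_2$ is the bivariate normal distribution function. The middle expression does not depend on the component or the subsequence. Integrating against $\phi(z)$ and using $\int\Phi^B\phi=1/(B+1)$ proves the claim. ∎

### Theorem 2

*Proof.* Write $\alpha=k/(B+1)$ and $h=\sqrt{1-2f}\,\bar z_\alpha$. The stated choice of $c$ gives
$$\kappa(1-u_*^2)=\frac h2,\qquad \kappa u_*^2=\frac{h}{2(1-2f)}.$$
In any limit from Lemma 2, the index $b$ is counted in $N_\kappa$ exactly when
$$u_b\sqrt{1-u_b^2}\;\xi_b\ge\kappa u_*^2(1-u_b^2)+(W-h/2)u_b^2.$$

Suppose that $W>h/2$. The right side is then positive, so $b$ is not counted if $u_b\in\{0,1\}$. For other values of $u_b$, the inequality of arithmetic and geometric means shows that $b$ is counted only if
$$\xi_b\ge2\sqrt{\kappa u_*^2(W-h/2)}=\sqrt{\frac{h(2W-h)}{1-2f}}.$$
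This threshold does not depend on the list.

Let $\psi(W)$ be $\bar\Phi$ of this threshold when $W>h/2$, and let $\psi(W)=1$ otherwise. By Markov's inequality,
$$P(N_\kappa\ge k\mid W)\le B\psi(W)/k\le\psi(W)/\alpha.$$
Therefore
$$
\begin{aligned}
P(N_\kappa<k)&\ge\mathbb E\Big(1-\frac{\psi(W)}\alpha\Big)_+
=\frac1\alpha\int_0^\alpha P(\psi(W)\le v)\,dv\\
&=\frac1\alpha\int_0^\alpha\bar\Phi\Big(\frac h2+\frac{(1-2f)z_v^2}{2h}\Big)\,dv.
\end{aligned}
$$

Integration by parts gives $\alpha^{-1}\int_0^\alpha z_v^2\,dv=\bar z_\alpha^2$. The argument of $\bar\Phi$ is thus positive and has average $h$. Since $\bar\Phi$ is convex on $[0,\infty)$, the last expression is at least $\bar\Phi(h)$. This holds for every subsequential limit, so (3) completes the proof. ∎

### Theorem 3

*Proof.* Write $\alpha=k/(B+1)$ and put $q=\alpha/(10J)$. Let each entry of $X$ equal $\pm q^{-1/2}$ with probability $q/2$ each, and $0$ otherwise.

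Call $i$ a *mark* if $X_{i1}\ne0$, and let $K$ be the number of marks. Then $x_i=\pm K^{-1/2}$ on marks and $x_i=0$ elsewhere. Call a mark *lone* if its cluster contains no other mark.

The proportion of marks that are not lone converges to $1-(1-q)^{J-1}<Jq$. We work on the event that $K\ge1$ and this proportion is at most $2Jq$. Off that event, set all $\sigma_i=1$.

**Step 1: choice of variances.** Call $b$ *weak* if $g_b$ fixes at most $3JqK$ lone marks. In the sum $\ell_b=\sum_ix_ix_{g_b(i)}$, a lone mark contributes $1/K$ if it is fixed and $0$ otherwise. Any other mark contributes at least $-1/K$. Hence
$$\ell_b\ge Jq\quad\text{whenever }b\text{ is not weak}.$$

At most $3JqKB/k\le0.3K$ lone marks are fixed by $k$ or more weak permutations. There are at least $0.8K$ lone marks. So at least $K/2$ lone marks are fixed by fewer than $k$ weak permutations.

Each such mark $i$ partitions $\{0,\dots,B\}$ according to the value of $g_b(i)$. The partition has at most $J$ blocks, and there are at most $J^B$ possible partitions. Let $\mathcal I$ be the set of these marks that have the most frequent partition, with ties broken in a fixed order. Then
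$$\omega=|\mathcal I|/K\ge J^{-B}/2.$$

Set $\sigma_i=1$ on the clusters that meet $\mathcal I$, and $\sigma_i=\tau$ elsewhere. This model satisfies Condition 1. Take $c=-\sqrt\tau$.

**Step 2: the rejection probability.** Write $[b]$ for the block containing $b$. Given $X$,
$$x^\top G_b\varepsilon=\sqrt\omega\,\zeta_{[b]}+\tau\chi_b,\qquad \zeta_{[b]}=\omega^{-1/2}\sum_{i\in\mathcal I}x_i\varepsilon_{g_b(i)}.$$
Different blocks use disjoint sets of errors, so their $\zeta$ variables are independent and standard normal. Each $\chi_b$ is centered with variance at most 1.

Consider the event that $\max_{0\le b\le B}|\chi_b|\le\tau^{-1/4}$ and $\zeta_{[0]}$ exceeds every other block variable by more than $\tau^{1/4}$. Its conditional probability is at least
$$1/J-J\tau^{1/4}-(B+1)\tau^{1/2}. \tag{7}$$

On this event, $x^\top(G_b-I)\varepsilon+c\ell_b$ is at most
$$
\begin{cases}
2\tau^{3/4}-Jq\,\tau^{1/2}, & b\in[0],\ b\text{ not weak},\\[2pt]
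2\tau^{3/4}+\tau^{1/2}-(J^{-B}/2)^{1/2}\tau^{1/4}, & b\notin[0].
\end{cases}
$$
Fix $\tau$ so small that both bounds are negative and (7) is at least $1/J-\eta$.

By (2), apart from an event of vanishing probability, only the weak indices in $[0]$ can then contribute to $N$. There are fewer than $k$ of them, so $\hat\pi\le\alpha$. ∎

### Theorem 4

*Proof.* Let $t_b=w^\top G_b\varepsilon/\sqrt n$ for $0\le b\le B$. As in Lemma 1 of Wang et al. (2021), Hölder's inequality gives
$$
\begin{aligned}
|T-t_0|&\le\sqrt n\,|\hat\beta-\beta|_1\,|e_1-X^\top w/n|_\infty,\\
|\hat t_b-t_b|&\le\sqrt n\,|\hat\beta-\beta|_1\,|X^\top G_b^\top w/n|_\infty.
\end{aligned}
$$

If $\lambda_1\ge2|X^\top\varepsilon/n|_\infty$ and $s|S-I|_\infty\le1/32$, then $|\hat\beta-\beta|_1\le Cs\lambda_1$ for an absolute constant $C$ (Bühlmann and van de Geer, 2011, Theorem 6.1 and Corollary 6.8). Both events have probability tending to one.

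Each coordinate of $X^\top w-ne_1$ and of $X^\top G_b^\top w$ is a sum over clusters of independent, centered, uniformly sub-exponential variables. For the second vector, the mean is zero in (a) and (b) because there are no fixed points. In (c), it is zero because a uniform permutation of a centered vector has mean zero.

Bernstein's inequality shows that both sup-norms are $O_P(r_n)$. Hence
$$(T,\hat t_1,\dots,\hat t_B)=(t_0,\dots,t_B)+O_P(s\log p/\sqrt n). \tag{8}$$

**Part (a) with $B=J-1$, and part (c).** In (a), cluster exchangeability makes the law of $(t_0,\dots,t_B)$ invariant under cyclic shifts. In (c), the vector is exchangeable. To see this, replace $\varepsilon$ by $H\varepsilon$ for an independent uniform group element $H$, and note that $H,G_1H,\dots,G_BH$ are independent and uniform.

In both cases, $w^\top G_bw/n\to0$ and $|w|_2^2/n$ has a positive limit. Given $(X,U)$, the difference $t_b-t_0$ is Gaussian with variance at least $\tau^2|G_b^\top w-w|_2^2/n$. This is bounded away from zero with probability tending to one.

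Thus the error in (8) changes the rank of $t_0$ with vanishing probability. Ties with $t_0$ have vanishing probability, and by invariance so do all ties. The rank of $t_0$ is therefore asymptotically uniform.

**Part (a) in the homoskedastic model.** By (5), the conditional covariance of $(t_0,\dots,t_B)$ tends to the identity. The limit is i.i.d. normal, so the rank is asymptotically uniform for every $B\le J-1$.

**Part (b).** By conjugation invariance, $g_b(i)$ is uniform on the other $J-1$ members of its cluster. The law of large numbers gives
$$\operatorname{tr}(G_bG_{b'}^\top)/n\to\rho=1/(J-1)\quad\text{for distinct }b,b'\ge1.$$
By (5) and (8), the limit of $(T,\hat t_1,\dots,\hat t_B)$ has the form
$$\big(T_\infty,\ \sqrt\rho\,Z+\sqrt{1-\rho}\,\xi_1,\ \dots,\ \sqrt\rho\,Z+\sqrt{1-\rho}\,\xi_B\big),$$
with $T_\infty,Z,\xi_1,\dots,\xi_B$ independent and standard normal.

Put $W=(T_\infty-\sqrt\rho\,Z)/\sqrt{1+\rho}$. In the limit, the index $b$ is counted exactly when
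$$\xi_b\ge W\sqrt{\frac{1+\rho}{1-\rho}}=\frac W{\sqrt{1-2/J}}.$$
This gives the binomial mixture, and the conditional law of large numbers gives (4). Under $P_c$ and Conditions 2 and 3, the same argument applies with (2) in place of (8), since $\ell_b\to0$ by (5). ∎
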